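# A least-squares proof of the multi-cut projection theorem for multi-depot routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-depot routing, each vehicle has to return to the depot it left. Bektaş, Gouveia & Santos (2017) model this condition with multi-cut inequalities and show that these, together with nonnegativity, describe the projection of the linear programming relaxation of a three-index system. Their proof appeals to the max-flow/min-cut theorem, which is equivalent to the statement being proved. This note gives a short proof of the full result from first principles. The equations of the three-index system are solved in the least-squares sense, subject to its bounds. Changing one variable at a time then shows that the nodes with positive residual, if there are any, define a violated inequality. The proof uses no paths, residual graphs, duality or uncrossing. The only outside fact it needs is that a continuous function attains its minimum on a closed bounded box.

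**Keywords:** multi-depot routing; multi-cut inequalities; projection; network flows; least squares.

## 1 Introduction

A multi-depot routing problem asks for a cheapest set of circuits that visit every client once and contain one depot each. Degree constraints alone allow a vehicle to leave one depot and arrive at another, so a formulation needs *path elimination constraints* to rule this out. Such constraints may be written in the arc variables, at the price of exponentially many inequalities, or in additional variables that assign arcs to depots.

The first approach goes back to Laporte et al. (1983) and was developed by Benavent & Martínez-Sykora (2013), among others. The second appears in Albareda-Sambola et al. (2005), and compact models of this kind are compared by Bektaş et al. (2020). Bektaş et al. (2017) connect the two approaches. Their main theorem (Proposition 2 in that paper) states that projecting out the additional variables gives exactly their multi-cut inequalities. They prove it by copying the depots and applying the max-flow/min-cut theorem of Ford & Fulkerson (1956). All of the difficulty lies in that citation, as Section 3 explains.

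The closest earlier argument to ours is the proof of Hoffman's circulation theorem in Schrijver (2003, Chapter 11). It minimizes the sum of the absolute node imbalances and then finds a cut by searching a residual graph. We minimize the sum of squares, which makes the search unnecessary. The use of squares is not our idea. Reading an optimal set from the signs of a minimum-norm point is due to Fujishige (1980, 2005), and Awerbuch & Leighton (1993) route flow by balancing the two ends of each arc under a quadratic potential. McCormick (1997) characterizes least infeasible flows by cuts, for many measures of infeasibility. The underlying feasibility criterion is that of Gale (1957). We have not seen the argument below in print as a proof of that criterion, but one so short may be folklore, and we claim no priority for the technique.

This note makes three contributions: (i) it proves the projection theorem in full, without using any theorem on flows or linear programming; (ii) it deduces the validity of the multi-cut inequalities and of their generalization to sets of depots, and identifies a most violated inequality for each depot; and (iii) it compares the proof with the other self-contained proofs known to us.

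## 2 Multi-Cut Inequalities and Three-Index Systems

Let $D$ be the set of depots and $C$ the set of clients. The arc set $A$ consists of the set $A^c$ of arcs between distinct clients and, for each $d\in D$, the set $A^d$ of arcs between $d$ and a client, in either direction. The variable $x_{ij}$ records the use of arc $(i,j)$, and $y_d$ records the number of vehicles leaving depot $d$.

For a vector $w$ indexed by arcs, $w(P,Q)$ denotes the sum of $w_{ij}$ over the arcs with $i\in P$ and $j\in Q$. For a vector $w$ indexed by nodes, $w(P)=\sum_{i\in P}w_i$. We omit the braces around singletons.

### 2.1 The two descriptions

The multi-cut inequalities, or 1-MCCs, are

$$x(C\setminus S,d)+x(C\setminus S,S)+x(d,S)\ \ge\ y_d\qquad \forall d\in D,\ \forall S\subseteq C. \tag{1}$$

The relaxed three-index system $(3I)_L$ consists of $x\ge0$, $y\ge0$ and, for each $d\in D$, the constraints

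$$0\le z^d_{ij}\le x_{ij}\qquad \forall (i,j)\in A^c\cup A^d, \tag{2}$$

$$z^d(d,C)=y_d,\qquad z^d(C,d)=y_d, \tag{3}$$

$$z^d(C\cup d,\,i)=z^d(i,\,C\cup d)\qquad \forall i\in C. \tag{4}$$

### 2.2 The projection theorem

**Proposition 1** (Bektaş et al. 2017, Proposition 2). *The projection of $(3I)_L$ onto the $(x,y)$ variables is the set of all $x\ge0$, $y\ge0$ that satisfy (1).*

*Proof.* Fix $x,y\ge0$. No constraint links the variables $z^d$ of different depots, so we also fix $d$ and write $z$ for $z^d$. Redirect the arcs entering $d$ to a copy $\bar d$, and let $W=C\cup\{d,\bar d\}$. Put $x_{ij}=z_{ij}=0$ for the pairs in $W$ that are not arcs. Let $b_d=y_d$, $b_{\bar d}=-y_d$ and $b_i=0$ for $i\in C$. For $z$ in the box $B=\{z:0\le z\le x\}$, define the residuals

$$e_i=b_i+z(W,i)-z(i,W)\qquad \forall i\in W.$$

Constraints (2)–(4) say that $z\in B$ and $e=0$. Summing the residuals over a set $U\subseteq W$ gives

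$$e(U)=b(U)+z(W\setminus U,U)-z(U,W\setminus U), \tag{5}$$

and in particular $e(W)=0$. The inequalities (1) for depot $d$ are equivalent to

$$b(U)\le x(U,W\setminus U)\qquad \forall U\subseteq W. \tag{6}$$

Indeed, the sets $U=d\cup(C\setminus S)$ give (1), and every other set has $b(U)\le0$.

If some $z\in B$ has $e=0$, then (6) follows at once from (5).

Conversely, choose $z\in B$ to minimize $\sum_{i\in W}e_i^2$, and let $U=\{i\in W:e_i>0\}$. Take $i\in U$ and $j\notin U$, so that $e_i>e_j$. Raising $z_{ij}$ by $\varepsilon$, or lowering $z_{ji}$ by $\varepsilon$, replaces $e_i,e_j$ by $e_i-\varepsilon,\ e_j+\varepsilon$. For small $\varepsilon>0$ this reduces the sum of squares by $2\varepsilon(e_i-e_j-\varepsilon)>0$. Neither change can therefore stay in $B$, so $z_{ij}=x_{ij}$ and $z_{ji}=0$. Now (5) reads

$$e(U)=b(U)-x(U,W\setminus U). \tag{7}$$

If (6) holds, then $e(U)\le0$, which forces $U=\emptyset$. No residual is positive and the residuals sum to zero, so $e=0$. $\square$

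The proof assumes no degree constraints, integrality or upper bounds on $(x,y)$. The equivalence thus persists when the same constraints on $(x,y)$ are added to both descriptions. This covers fixed depots, optional depots and several vehicles per depot.

For integer points we recover the routing interpretation of (1).

**Corollary** (Bektaş et al. 2017, Proposition 1). *Let $(x,y)$ be binary, with in-degree and out-degree $1$ at each client and $y_d$ at each depot $d$, so that $x$ is a union of disjoint circuits. Then (1) holds if and only if no circuit contains two depots.*

*Proof.* If no circuit contains two depots, let $z^d$ be the incidence vector of the circuit through $d$, or zero if $y_d=0$, and apply Proposition 1. For the converse we follow the original argument. Suppose that a circuit passes from depot $d$ through a set $P$ of clients to a different depot. For $S=C\setminus P$ the left side of (1) is zero, while $y_d=1$. $\square$

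### 2.3 Sets of depots

The stronger system $(S3I)_L$ is obtained from $(3I)_L$ by adding $\sum_{d\in D}z^d_{ij}\le x_{ij}$ for all $(i,j)\in A^c$. The generalized multi-cut inequalities are

$$x(C\setminus S,D')+x(C\setminus S,S)+x(D',S)\ \ge\ y(D')\qquad \forall D'\subseteq D,\ \forall S\subseteq C. \tag{8}$$

**Proposition 2** (Bektaş et al. 2017, Proposition 3). *Every solution of $(S3I)_L$ satisfies (8).*

*Proof.* Merge the depots of $D'$ into one depot, adding their $y$ values and the values on parallel arcs. The sum of the vectors $z^d$ over $d\in D'$ satisfies (2)–(4) for the merged depot. By Proposition 1, the inequalities (1) hold for that depot, and these are the inequalities (8) for $D'$. $\square$

### 2.4 A most violated inequality

Equation (7) was derived without assuming (6), so it also applies to points outside the projection.

**Proposition 3.** *Let $x,y\ge0$ and $d\in D$, and let $U$ be the set of nodes with positive residual at a minimizer of $\sum_i e_i^2$ over $B$. If $U$ is empty, then every 1-MCC for $d$ holds. Otherwise $S=C\setminus U$ gives a most violated 1-MCC for $d$, and its violation is $e(U)$.*

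*Proof.* For each $T\subseteq W$, equation (5), the definition of $U$ and equation (7) give, in turn,

$$b(T)-x(T,W\setminus T)\ \le\ e(T)\ \le\ e(U)\ =\ b(U)-x(U,W\setminus U).$$

If $U$ is empty, this is (6). Otherwise $b(U)\ge e(U)>0$, so $d\in U$ and $\bar d\notin U$. The right side is then the violation of (1) for $S=C\setminus U$. $\square$

## 3 Comparison with Existing Proofs

The original proof of Proposition 1 is brief because it quotes an equivalent theorem. To see the equivalence, take any network with node set $C$, capacities $x$, source $s$ and sink $t$. Add a depot $d$ with $x_{ds}=x_{td}=y_d$ and with capacity zero on its other arcs. Then (2)–(4) ask for an $s$–$t$ flow of value $y_d$, while (1) says that every $s$–$t$ cut has capacity at least $y_d$. Proposition 1 therefore contains the max-flow/min-cut theorem for real capacities, and a fair comparison has to include a proof of that theorem.

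Table 1 lists the self-contained arguments known to us. Each of them also needs a translation into flow notation like the one that opens our proof.

| Argument | Starting point | Source of the cut | Further steps |
|---|---|---|---|
| Augmenting paths (Ford & Fulkerson 1962) | A maximum flow | Reachability in a residual graph | Augment along a path by its bottleneck; rescale the flow to value $y_d$ |
| Least absolute imbalance (Schrijver 2003) | A minimizer of $\sum_i\lvert e_i\rvert$ on $B$ | Reachability in a residual graph | Augment along a path by its bottleneck |
| Tight cuts (see Frank 2011) | A minimal counterexample | Two tight cuts through one arc | Uncross them with a submodular identity |
| Linear programming duality | Farkas' lemma | A level set of the multipliers | Average over level sets, or use total unimodularity |
| This note | A minimizer of $\sum_i e_i^2$ on $B$ | The signs of the residuals | Change one variable |

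Table 1: Self-contained routes to Proposition 1

The first two arguments share with ours the choice of an optimal solution and the count (5). Between these steps they define a residual graph, show that a path in it would give an improvement, and take a reachable set. Our proof replaces all three steps with the expansion of two squares.

The choice of objective is what permits this. With one client $i$, $x_{di}=x_{i\bar d}=y_d=1$ and $z=0$, the residuals at $d,i,\bar d$ are $1,0,-1$. No feasible change of a single variable improves the flow value or reduces $\sum_i|e_i|$, so both of those arguments must move along a path. In contrast, raising $z_{di}$ slightly reduces the sum of squares.

Fujishige's minimum-norm theorem concerns the base polyhedron of a submodular function. To deduce Proposition 1 from it, one must know that every base of the cut function is the net outflow vector of some $z\in B$, which is Gale's criterion itself. Minimizing directly over $B$ avoids that step and needs no submodularity. Quadratic objectives also appear in the recent flow certificates of Trabelsi (2026), but there the arc flows are squared, and the max-flow/min-cut theorem is taken as known.

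## 4 Conclusions

The multi-cut inequalities hold exactly when the three-index equations have zero least-squares residual over their box, and optimality in one variable at a time is enough to prove it. The same minimizer supplies either the three-index solution or a most violated inequality.

The argument does not produce an integral $z$ from integral data, which the projection theorem does not require. Nor do we propose it as a faster separation routine than a maximum flow computation.
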